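# AN ARBITRARY PICTURE ON A RANDOMLY PLACED GRID: SERIES TESTS AND STRONG LAWS

Claude

*Autonomous unpublished manuscript*

Drop a cubic grid into $\mathbb R^d$, $d\ge2$, with random position and orientation. Without moving it again, shrink its edge width through the values $1/n$. Let $A_1,A_2,\dots$ be measurable subsets of a bounded region, of which we assume only that their volumes do not increase. We show that the $n$th grid has a vertex in $A_n$ infinitely often, with probability 1, if and only if $\sum n^d|A_n|=\infty$. The accumulated number of such vertices is then asymptotic to the partial sum of this series. We also show that the Riemann sums of a nonnegative integrable function with bounded support converge to its integral, with probability 1, if and only if the function lies in $L^{1+1/d}$. Both results fail if the orientation is fixed. For a range of larger exponents $p$ we characterize $L^p$ by an almost sure rate of convergence, and we treat reconstruction of the picture from noisy vertex colors.

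*Key words and phrases.* Borel–Cantelli lemma, digital image, exponential sum, grid, Khintchine's theorem, random rotation, Riemann sum.

## 1. Introduction

Imagine a picture, drawn in a bounded part of the plane, on which a square grid is dropped with random position and orientation. Keep the origin and axes of the grid where they fell, reduce the edge width to $1/n$, and record the picture at the vertices. We ask what these records reveal as $n$ increases, when no smoothness of any kind is assumed. Our arguments apply in $\mathbb R^d$ for every $d\ge2$.

Let $A_1,A_2,\dots$ be measurable subsets of a bounded region, with nonincreasing volumes $|A_n|$. Our main result is that the $n$th grid meets $A_n$ infinitely often, with probability 1, if and only if

$$\sum_{n=1}^\infty n^d|A_n|=\infty. \tag{1.1}$$

The Borel–Cantelli lemmas would give the same criterion if a fresh Poisson sample of intensity $n^d$ were drawn for each $n$. In the plane, however, all the vertices of all our grids are determined by three random numbers. The sets may be fractal, tuned to the period $1/n$, or unrelated to one another.

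We apply this result, and the estimates behind it, to gray pictures. For a nonnegative integrable gray level with bounded support, the Riemann sums over the grids converge to the integral with probability 1 exactly when the gray level has an integrable power of order $1+1/d$. The same condition decides whether local averages of noisy data recover the picture. In particular, counting vertices measures the area of every bounded measurable planar set with error $O(n^{-3/8+\varepsilon})$, with probability 1.

Our starting point is the work of Hall and Raimondo (1997), continued in Hall and Raimondo (1998). They stressed that the theory of image estimation for randomly scattered vertices, as in Korostelev and Tsybakov (1993), does not cover regular grids. They showed that random placement removes much of the difficulty for a straight boundary, and they described almost sure accuracy by a series test. Their method uses continued fractions, and reaches smooth curves through local linear approximation. We ask how far random placement makes a grid behave like a random sample when there is no geometry to exploit. Our theorems concern different functionals from theirs, and neither use nor contain their results.

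For balls centered at the origin, (1.1) is the criterion of Khintchine (1926), and the asymptotic count goes back to Schmidt (1960a). Gallagher (1962) allowed more general targets, subject to a condition on their shape. Arbitrary Borel sets have been treated when the lattice undergoes a random *linear* map; see Schmidt (1960b) and Athreya (2015). A rigid motion is far less random, since it preserves all distances between vertices.

Work on rigid motions mostly assumes convexity or a regular boundary. See Kendall (1948), Brandolini, Hofmann and Iosevich (2003), Bárány (2007) and the recent account of Schlie (2026). Colzani, Gariboldi and Gigante (2018) treat randomly translated thin annuli. Closest to our methods are Kolountzakis and Wolff (1999) and Kovrizhkin (2001), who studied general functions periodized over rotated lattices. From them we take the idea of comparing the lattice with an evenly weighted family of spheres, which can be analyzed by exponential sums. For $d\ge5$, Kovrizhkin's estimates bound the variance of a single count in terms of volume alone. No such bound exists in the plane; see Remark 2.4.

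Almost everywhere convergence of shifted Riemann sums is a classical problem on the line. Jessen (1934) proved it for integrable functions along resolutions each of which divides the next. Along all resolutions it can fail, as was shown by Marcinkiewicz and Zygmund (1937) for integrable functions and by Rudin (1964) for bounded ones. Rudin's example carries over to a grid of fixed orientation in any dimension, by taking a function of one coordinate on the unit cube. Random rotation therefore changes the answer completely. To our knowledge, neither the test (1.1) for arbitrary sets nor the $L^{1+1/d}$ criterion has appeared before.

Section 2 gives the results on sets, and Section 3 those on gray pictures and noise. All the theorems are proved in Section 4.

## 2. Detecting an arbitrary set

### 2.1. Random placement of a grid

Fix $d\ge2$. A *throw* is a random pair $(\rho,u)\in SO(d)\times\mathbb R^d$ whose distribution is absolutely continuous with respect to the product of Haar and Lebesgue measures. A single throw determines all the grids

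$$\Gamma_n=\{\rho(u+k/n):k\in\mathbb Z^d\},\qquad n\ge1 .$$

The throw is *uniform* if $\rho$ has the Haar distribution and $u$ is independent of $\rho$ and uniform on $[0,1)^d$. The grids depend on $u$ only modulo $\mathbb Z^d$. Hence a property of the grids that has probability 1 for the uniform throw has probability 1 for every throw.

Let $\mathcal B$ be a fixed ball, centered at the origin, of radius $R_0\ge2$. All sets and functions are taken to be Borel. This loses nothing, because with probability 1 no vertex falls in a given null set. For a real function $f$ with bounded support, put

$$Z_n(f)=\sum_{x\in\Gamma_n}f(x),$$

and write $Z_n(A)=Z_n(1_A)$ for the number of vertices in $A$. For the uniform throw, $EZ_n(f)=n^d\int f$.

### 2.2. Main results

Given sets $A_1,A_2,\dots\subseteq\mathcal B$, let $\mathcal H$ be the event that $Z_n(A_n)\ge1$ for infinitely many $n$, and put

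$$\Psi(Q)=\sum_{n\le Q}n^d|A_n|.$$

**THEOREM 2.1.** (a) *If $|A_n|$ is nonincreasing, then the following are equivalent:*

$$P(\mathcal H)>0,\qquad P(\mathcal H)=1,\qquad \sum_n n^d|A_n|=\infty .$$

*When they hold we have, with probability 1,*

$$\sum_{n\le Q}Z_n(A_n)=\Psi(Q)+O\{\Psi(Q)^{1-c}\}, \tag{2.1}$$

*where $c>0$ depends only on $d$.*

(b) *Without any monotonicity, $P(\mathcal H)=0$ if $\sum n^d|A_n|<\infty$, and $P(\mathcal H)=1$ if $\sum n^{d-\varepsilon}|A_n|=\infty$ for some $\varepsilon>0$.*

The next theorem concerns a single resolution. Its main content lies in the case $d=2$.

**THEOREM 2.2.** *Let the throw be uniform. For each $\theta>0$ there are $c=c(d,\theta)>0$ and $C=C(d,\theta,R_0)$ such that, for all $n$ and all $A\subseteq\mathcal B$,*

$$\operatorname{var}Z_n(A)\le C\,(n^\theta M+n^{-c}M^2),\qquad M=n^d|A|. \tag{2.2}$$

*Consequently, for each $\varepsilon>0$, $Z_n(A)/M\to1$ in probability, uniformly over sets $A\subseteq\mathcal B$ with $|A|\ge n^{-d+\varepsilon}$.*

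**REMARK 2.1** (Resolving power). Take two black-and-white pictures in $\mathcal B$, which may depend on $n$ but not on the throw. If they differ on a set of volume $o(n^{-d})$, they give the same vertex colors with probability tending to 1. By Theorem 2.2, if they differ on a set of volume at least $n^{-d+\varepsilon}$, then the grid tells them apart with probability tending to 1, whatever the shape of that set.

**REMARK 2.2** (Boundaries). Let $\mathcal C$ be any compact set, let $\delta_n\downarrow0$, and let $A_n$ be the $\delta_n$-neighborhood of $\mathcal C$. Theorem 2.1 decides whether $\Gamma_n$ comes within $\delta_n$ of $\mathcal C$ infinitely often. For a rectifiable planar arc the criterion is $\sum n^2\delta_n=\infty$. Thus an approach to within

$$n^{-3}(\log n)^{-1}(\log\log n)^{-1-\varepsilon}$$

occurs finitely often if $\varepsilon>0$ and infinitely often if $\varepsilon=0$, with probability 1.

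**REMARK 2.3** (Rotation is needed). Let $A_n$ be the union of the cubes $k/n+[0,n^{-2})^d$, for $k\in\{0,\dots,n-1\}^d$. Then $|A_n|=n^{-d}$, so (1.1) holds. If $\rho$ is the identity and $u$ is uniform, then $\Gamma_n$ meets $A_n$ with probability $n^{-d}$, and so $P(\mathcal H)=0$. Intervals of length $n^{-3}$ show in the same way that Theorem 2.1(a) is false for $d=1$.

**REMARK 2.4** (The planar variance is not controlled by area). Let $d=2$, and let $A$ be the union of the discs of radius $n^{-2}$ centered at the points of $n^{-1}\mathbb Z^2$ in the unit disc. Then $M\asymp1$. Let $r(m)$ be the number of representations of $m$ as a sum of two squares. By (4.14) below, two discs whose centers are $\sqrt m/n$ apart contribute at least a constant multiple of $r(m)n^{-4}$ to $EZ_n(A)^2$. Hence $EZ_n(A)^2$ is at least a constant multiple of

$$n^{-2}\sum_{1\le m\le n^2/4}r(m)^2\asymp\log n .$$

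So the factor $n^\theta$ in (2.2) cannot be replaced by a constant. We do not know whether $M\to\infty$ alone implies $Z_n(A)/M\to1$ in probability in the plane, or whether $\varepsilon$ can be removed from Theorem 2.1(b).

## 3. Measuring and reconstructing a gray picture

### 3.1. Riemann sums

Represent a gray picture by an integrable function $f$ that vanishes outside $\mathcal B$. Its Riemann sum is $S_n(f)=n^{-d}Z_n(f)$. For any $C>0$,

$$f\in L^p\quad\text{if and only if}\quad \sum_n n^d\,\big|\{|f|>Cn^{(d+1)/p}\}\big|<\infty. \tag{3.1}$$

By Theorem 2.1, this series decides whether single very bright vertices disturb the sums infinitely often. The next theorem shows that, over a range of exponents, there is no other obstruction. It is a counterpart for grids of the moment criteria of Baum and Katz (1965) for independent variables.

**THEOREM 3.1.** *Let $f$ be integrable and vanish outside $\mathcal B$. Suppose that*

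$$1+\frac1d\le p<2-\frac4{d+10},\qquad \alpha=d-\frac{d+1}p .$$

(a) *If $f\in L^p$, then $S_n(f)-\int f=o(n^{-\alpha})$ with probability 1.*

(b) *If $f\ge0$ and $f\notin L^p$, then $\limsup n^\alpha\{S_n(f)-\int f\}=\infty$ with probability 1.*

(c) *If $f\in L^2$, then $S_n(f)-\int f=o(n^{-\beta})$ with probability 1, for every $\beta<\frac d2-\frac58$.*

The choice $p=1+1/d$ gives $\alpha=0$, and hence the criterion for convergence stated in Section 1. In the plane, parts (a) and (b) cover $3/2\le p<5/3$. We do not claim that the upper limit on $p$, or the exponent in (c), is best possible.

### 3.2. Reconstruction from noisy colors

Suppose we observe

$$Y_n(x)=f(x)+\zeta_n(x),\qquad x\in\Gamma_n .$$

Conditional on the throw, assume that the errors have zero mean and uniformly bounded variances, and are uncorrelated for each fixed $n$. Their dependence across different $n$ is unrestricted.

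Partition $\mathbb R^d$ into cubes of side $h=h_n$. On each cube $\mathcal W$ that meets $\mathcal B$, define

$$f_n^*=(nh)^{-d}\sum_{x\in\Gamma_n\cap\mathcal W}Y_n(x),$$

and put $f_n^*=0$ elsewhere.

**THEOREM 3.2.** *Let $f\ge0$ be integrable and vanish outside $\mathcal B$. Assume that $h_n\to0$ and $\sum(nh_n)^{-d}<\infty$, as holds for $h_n=n^{-1/4}$. If $f\in L^{1+1/d}$, then $\int|f_n^*-f|\to0$ with probability 1. Otherwise $\limsup\int|f_n^*-f|=\infty$ with probability 1.*

In particular, thresholding $f_n^*$ at $1/2$ recovers every bounded measurable set, with probability 1, up to a symmetric difference whose volume tends to zero.

## 4. Proofs

We may take the throw to be uniform. We write $x\ll y$ for $x=O(y)$, and $\varepsilon$ denotes an arbitrarily small positive number that may change from line to line. Implied constants may depend on $d$, on $R_0$, on fixed exponents such as $\varepsilon,\theta,p,s$, and, in the proofs of Theorems 3.1 and 3.2, on $f$ and the error variances.

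Put $e(t)=e^{2\pi it}$ and $\hat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$. Let $B(x,t)$ be the closed ball with center $x$ and radius $t$. Let $\sigma_t$ be the uniform probability measure on the sphere $\{|x|=t\}$, and let $r(m)=\#\{k\in\mathbb Z^d:|k|^2=m\}$.

**Standard estimates.** For $m,t\ge1$,

$$r(m)\ll m^{d/2-1+\varepsilon},\qquad \#\{k:|k|\le t\}=|B(0,1)|\,t^d+O(t^{d-4/3}). \tag{4.1}$$

The first is the divisor bound when $d=2$, and follows in general by fixing $d-2$ coordinates. The second is a weakening of the classical error term $O(t^{d(d-1)/(d+1)})$; see Hlawka (1950). Using the first for $t\le R^3$ and the second for $t>R^3$, we find that for $R\ge2$ and $t>0$,

$$\#\{k\ne0:\ \big||k|-t\big|\le R^{-1}\}\ll R^\varepsilon t^{d-1}(t^{-1}+R^{-1}). \tag{4.2}$$

Call $(\kappa,\eta)$ *admissible* if $\kappa=\eta=0$, or if $\eta=(2^{j+2}-2)^{-1}$ and $\kappa=(j+1)\eta$ for an integer $j\ge1$. Then $(\frac12-\kappa,\frac12+\eta)$ is an exponent pair, namely $B(0,1)$ or $BA^jB(0,1)$ in the notation of Graham and Kolesnik (1991), Chapter 3. Thus, for $y\ge X\ge1$ and any interval $I\subseteq[X^2,4X^2]$,

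$$\sum_{m\in I}e(y\sqrt m)\ll (y/X)^{1/2-\kappa}X^{1+2\eta}. \tag{4.3}$$

For $t|\xi|\ge1$ we have [Stein (1993), Chapter VIII]

$$\hat\sigma_t(\xi)=\sum_\pm e(\pm t|\xi|)\,b_\pm(t|\xi|),\qquad |b_\pm(y)|+y|b_\pm'(y)|\ll y^{-(d-1)/2}. \tag{4.4}$$

We also use repeatedly that $\sigma_t\{B(x,\delta)\}\ll(\delta/t)^{d-1}$, and that this mass is zero unless $\big||x|-t\big|\le\delta$.

Fix a real, even Schwartz function $\phi$ with $\hat\phi=1$ on $B(0,1)$, and put $\phi_L(x)=L^d\phi(Lx)$. By the rapid decay of $\phi$, every positive measure $\lambda$ satisfies

$$\sup_x\,(|\phi_L|*\lambda)(x)\ll L^d\sup_x\lambda\{B(x,L^{-1})\}. \tag{4.5}$$

If $f\in L^2$ vanishes outside $B(0,R)$, then $\hat f=\hat f*\phi_R$, whence $|\hat f|^2\ll|\hat f|^2*|\phi_R|$. Therefore

$$\int|\hat f|^2\,d\lambda\ll\|f\|_2^2\,R^d\sup_x\lambda\{B(x,R^{-1})\}. \tag{4.6}$$

**Covariances.** Let $f,F\in L^2$ have bounded support. Given $\rho$, the function $u\mapsto Z_n(f)$ on the unit torus has Fourier coefficient $n^d\hat f(\rho\xi)$ at $\xi\in n\mathbb Z^d$, and zero at other frequencies. Let $\ell$ be the least common multiple of $n$ and $n'$. Parseval's identity, averaged over $\rho$, gives

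$$\operatorname{cov}\{Z_n(f),Z_{n'}(F)\}=(nn')^d\sum_{k\ne0}\int\hat f\,\overline{\hat F}\,d\sigma_{\ell|k|}. \tag{4.7}$$

Write $g=\gcd(n,n')$, $n=ga$ and $n'=gb$, so that $\ell=gab$. Comparing (4.7) with its case $n=n'=\ell$, we obtain

$$\operatorname{cov}\{Z_n(f),Z_{n'}(F)\}=(ab)^{-d}\operatorname{cov}\{Z_\ell(f),Z_\ell(F)\}. \tag{4.8}$$

Finally, $\ell\Gamma_\ell$ has the same distribution as $\Gamma_1$. So every covariance reduces to one for $Z=Z_1$, applied to dilated functions.

The first lemma is a splitting in the manner of Tomas (1975). We shall use it both for distances between vertices and for frequencies.

**LEMMA 4.1.** *Let $X,J\ge1$, let $(\kappa,\eta)$ be admissible, and put*

$$\mu_X=X^{d-2}\sum_{X^2\le m<4X^2}\sigma_{\sqrt m}.$$

*Then $\mu_X=\mu'+\mu''$, where $\mu'$ and $\mu''$ are finite signed measures, $\mu'$ has a density that is uniformly $O(J)$, and*

$$\sup|\hat\mu''|\ll X^{2\eta}J^{-\kappa-(d-2)/2}.$$

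**PROOF.** Put $L=JX$ and $\mu'=\mu_X*\phi_L$. The radii of the spheres are at least $1/(4X)$ apart, so a ball of radius $1/L$ meets $O(1)$ of them. By (4.5), the density of $\mu'$ is

$$\ll L^dX^{d-2}(LX)^{-(d-1)}=J.$$

The transform $\hat\mu''(\xi)=\hat\mu_X(\xi)\{1-\hat\phi(\xi/L)\}$ vanishes unless $|\xi|=zX$ with $z\ge J$. In that case (4.4), partial summation and (4.3) give

$$\hat\mu_X(\xi)\ll X^{d-2}(zX^2)^{-(d-1)/2}z^{1/2-\kappa}X^{1+2\eta}=X^{2\eta}z^{-\kappa-(d-2)/2}.\qquad\square$$

**LEMMA 4.2.** *Let $R\ge2$ and $A,A'\subseteq B(0,R)$. Suppose that $|f|\le1_A$ and $|A|\le V$, and put $W=(|A||A'|)^{1/2}$. Then*

$$\sum_{|k|>T}\int|\hat f|^2d\sigma_{|k|}\ll R^{1+\varepsilon}T^{-1}V\qquad(1\le T\le R), \tag{4.9}$$

$$\operatorname{var}Z(f)\ll R^\varepsilon(V+V^{1+2/d}), \tag{4.10}$$

$$E\{Z(A)Z(A')\}-|A\cap A'|\ll R^\varepsilon(W^2+R^{2/17}W^{20/17}). \tag{4.11}$$

*Moreover, for each $\theta>0$ there is $c=c(d,\theta)>0$ such that*

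$$\operatorname{var}Z(f)\ll R^{-c}V^2\qquad\text{whenever }V\ge R^\theta. \tag{4.12}$$

**PROOF.** Let $\lambda=\sum_{|k|>T}\sigma_{|k|}$. The mass $\lambda\{B(x,R^{-1})\}$ is zero unless $t=|x|\ge T/2$. In that case (4.2) shows that it is

$$\ll(Rt)^{-(d-1)}R^\varepsilon t^{d-1}(t^{-1}+R^{-1})\ll R^{1-d+\varepsilon}T^{-1}.$$

Now (4.9) follows from (4.6).

By (4.7), $\operatorname{var}Z(f)=\sum_{m\ge1}r(m)\int|\hat f|^2d\sigma_{\sqrt m}$. The terms with $m>R^2$ contribute $O(R^\varepsilon V)$, by (4.9). All terms are nonnegative, so by (4.1) the others contribute at most a constant multiple of

$$R^\varepsilon\sum_X\int|\hat f|^2d\mu_X,$$

where $X$ runs over the powers of 2 in $[1,R]$. In the splitting of Lemma 4.1, Plancherel's theorem gives $\int|\hat f|^2d\mu'\ll JV$, while

$$\Big|\int|\hat f|^2d\mu''\Big|=\Big|\iint f(x)f(y)\hat\mu''(x-y)\,dx\,dy\Big|\le V^2\sup|\hat\mu''|.$$

Hence, for every $J\ge1$ and every admissible pair,

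$$\operatorname{var}Z(f)\ll R^\varepsilon\big\{JV+R^{2\eta}J^{-\kappa-(d-2)/2}V^2\big\}. \tag{4.13}$$

The choice $\kappa=\eta=0$, $J=\max(1,V^{2/d})$ gives (4.10).

For (4.12), take $J=R^{\theta/2}$ and choose $j$ with $(j+1)\theta>4$. Then $JV\le R^{-\theta/2}V^2$ and $2\eta-\kappa\theta/2<0$. So (4.13) gives (4.12) once $\varepsilon$ is small enough.

Finally, group pairs of vertices by the difference of their indices, and integrate over $u$ and then $\rho$. This gives

$$E\{Z(A)Z(A')\}=|A\cap A'|+\sum_{1\le m\le4R^2}r(m)\int_{A'}\sigma_{\sqrt m}*1_A . \tag{4.14}$$

The terms are again nonnegative, so the sum is at most a constant multiple of $R^\varepsilon\sum_X\int_{A'}\mu_X*1_A$, over powers of 2 in $[1,2R]$. Apply Lemma 4.1 with $j=2$, so that $\eta=1/14$ and $\kappa=3/14$. The part $\mu'$ contributes $O(JW^2)$. By Plancherel's theorem, $\mu''$ contributes $O(R^{1/7}J^{-3/14}W)$. We may assume $W>0$, and then the choice

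$$J=\max\{1,(R^{1/7}/W)^{14/17}\}$$

proves (4.11). $\square$

**PROOF OF THEOREM 2.2.** Apply Lemma 4.2 to the set $nA$, with $R=R_0n$ and $V=M$. If $M\le R^{\theta/2}$, then (4.10) bounds the variance by $O(n^\theta M)$. Otherwise (4.12) bounds it by $O(n^{-c}M^2)$. This proves (2.2). The last assertion follows from Chebyshev's inequality, on taking $\theta=\varepsilon/2$. $\square$

When $n'$ is much larger than $n$, formula (4.8) leads to one large set and one very small set. The Cauchy–Schwarz inequality alone is then too weak, and we use the following lemma.

**LEMMA 4.3.** *There is $\delta\in(0,\frac14]$, depending only on $d$, with the following property. Suppose that $R\ge2$, that $A,A'\subseteq B(0,R)$, and that $|A|\le V$, $|A'|\le V'$ and $VV'\ge R^{1-\delta}$. Then*

$$|\operatorname{cov}\{Z(A),Z(A')\}|\ll R^{-\delta/3}VV'.$$

**PROOF.** Choose $c\in(0,1]$ so that (4.12) holds for $\theta=1/3$ with $2c$ in place of $c$, and put $\delta=c/(2d)$. We may assume $V\ge V'$. Then $V\ge R^{1/3}$, and so

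$$\operatorname{var}Z(A)\ll R^{-2c}V^2.$$

If $V'\ge1$, then $\operatorname{var}Z(A')\ll R^\varepsilon V'^2$ by (4.10), and the Cauchy–Schwarz inequality gives the result.

Suppose $V'<1$. Then $\operatorname{var}Z(A')\ll R^\varepsilon V'$. Split the series (4.7), with $n=n'=1$, at $|k|=T$, where $T=R^{c/d}=R^{2\delta}$. The Fourier transform of $1_{A'}$ is bounded by $V'$. Hence the $O(T^d)$ terms with $|k|\le T$ contribute

$$\ll V'\,T^{d/2}\{\operatorname{var}Z(A)\}^{1/2}\ll R^{-c/2}VV'.$$

By the Cauchy–Schwarz inequality and (4.9), the remaining terms contribute

$$\ll(R^{1+\varepsilon}T^{-1}V)^{1/2}(R^\varepsilon V')^{1/2}=R^\varepsilon\Big(\frac{R}{TVV'}\Big)^{1/2}VV'\le R^{\varepsilon-\delta/2}VV'.\qquad\square$$

**PROOF OF THEOREM 2.1.** Put $M_n=n^d|A_n|=EZ_n(A_n)$ and

$$C(n,n')=\operatorname{cov}\{Z_n(A_n),Z_{n'}(A_{n'})\}.$$

If $\sum M_n<\infty$, then $P(\mathcal H)=0$ by the Borel–Cantelli lemma. It remains to prove (2.1) when the series diverges, and the second assertion of (b).

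In Steps 1–3 we assume that $|A_n|$ is nonincreasing. Put $\Phi=1+\Psi$. Since $\Psi(n)\ge|A_n|\sum_{i\le n}i^d$,

$$M_n\le(d+1)\Phi(n)/n. \tag{4.15}$$

**STEP 1** (Two resolutions). Let $\delta$ be as in Lemma 4.3. We show that for $n\le n'$, in the notation of (4.8),

$$C(n,n')\le g^d|A_{n'}|+O\{\Phi(n)\Phi(n')\,\ell^{-1-\delta/7}\}. \tag{4.16}$$

Put $A=\ell A_n$, $A'=\ell A_{n'}$ and $R=R_0\ell$. Then

$$C(n,n')=(ab)^{-d}\operatorname{cov}\{Z(A),Z(A')\},\qquad |A|=b^dM_n,\qquad |A'|=a^dM_{n'}.$$

By (4.15), these volumes are at most

$$V=(d+1)R_0\Phi(n)b^d/n,\qquad V'=(d+1)R_0\Phi(n')a^d/n',$$

respectively, and

$$VV'=(d+1)^2R_0^2\,\Phi(n)\Phi(n')\,(ab)^{d-1}g^{-2}.$$

Suppose first that $g\le(ab)^{\delta/3}$. Then $\ell\le(ab)^{1+\delta/3}$, and so

$$(ab)^{d-1}g^{-2}\ge(ab)^{1-2\delta/3}\ge\ell^{1-\delta}.$$

Thus $VV'\ge R^{1-\delta}$, and Lemma 4.3 gives

$$|C(n,n')|\ll\Phi(n)\Phi(n')\,\ell^{-\delta/3}(abg^2)^{-1}\le\Phi(n)\Phi(n')\,\ell^{-1-\delta/3}.$$

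Suppose next that $g>(ab)^{\delta/3}$. Bound the covariance above by $E\{Z(A)Z(A')\}$, and use (4.11) with $W^2\le VV'$. The intersection contributes $(ab)^{-d}|A\cap A'|\le g^d|A_{n'}|$. The other terms contribute at most a constant multiple of

$$\Phi(n)\Phi(n')\,\ell^\varepsilon\big\{(ab)^{-1}g^{-2}+(ab)^{-(7d+8)/17}g^{-18/17}\big\}.$$

The first term in braces is at most $(ab)^{-1-\delta/6}g^{-3/2}\le\ell^{-1-\delta/6}$. The second is at most $\ell^{-18/17}$, because $d\ge2$. This proves (4.16).

**STEP 2** (Variance of the total count). Given $g$ and $n'=gb$, there are at most $b$ choices of $n\le n'$. Hence

$$\sum_{n\le n'\le Q}g^d|A_{n'}|\le\sum_{b\le Q}b^{1-d}\sum_{g\le Q/b}M_{gb}.$$

By monotonicity,

$$bM_{gb}\le(d+1)\sum_{(g-1)b<i\le gb}M_i .$$

So $\sum_{g\le Q/b}M_{gb}\ll\Psi(Q)/b$, and the first terms in (4.16) sum to $O\{\Psi(Q)\}$.

Put $\tau=\delta/\{28(d+1)\}$. For $n,n'\le Q$, each of $\Phi(n)$ and $\Phi(n')$ is at most $\Phi(Q)$ and is also $O(\ell^{d+1})$. Therefore

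$$\Phi(n)\Phi(n')\ll\Phi(Q)^{2-2\tau}\ell^{\delta/14}.$$

Since $\sum_{g,a,b}(gab)^{-1-\delta/14}<\infty$, we conclude that

$$\operatorname{var}\sum_{n\le Q}Z_n(A_n)\ll\Phi(Q)^{2-2\tau}. \tag{4.17}$$

**STEP 3** (Almost sure asymptotics). Assume $\Psi(Q)\to\infty$, and put $v=2/\tau$. For each integer $i\ge1$, the values of $Q$ with $i^v\le\Psi(Q)<(i+1)^v$ form a finite interval, possibly empty. If $Q$ is an endpoint of this interval, then by (4.17),

$$P\Big\{\Big|\sum_{n\le Q}Z_n(A_n)-\Psi(Q)\Big|>i^{v-1}\Big\}\ll i^{2-2v\tau}=i^{-2}.$$

With probability 1, only finitely many of these events occur. The total count is nondecreasing in $Q$, and $\Psi$ varies by $O(i^{v-1})$ on the $i$th interval. This proves (2.1) with $c=1/v$, and completes part (a).

**STEP 4** (Removing monotonicity). Suppose $\sum n^{-\varepsilon_0}M_n=\infty$, where $\varepsilon_0>0$. Then

$$G_N=\sum_{N\le n<2N}M_n\ge N^{\varepsilon_0/2}$$

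for infinitely many powers of two $N$. Fix $0<\theta<\varepsilon_0/12$.

For $n,n'\in[N,2N)$ we have $a\asymp b$ and $N\le\ell\le4N^2$. By (4.8), the Cauchy–Schwarz inequality, and Theorem 2.2 at resolution $\ell$,

$$|C(n,n')|\ll\big(N^\theta a^{-d/2}M_n^{1/2}+N^{-c/2}M_n\big)\big(N^\theta a^{-d/2}M_{n'}^{1/2}+N^{-c/2}M_{n'}\big).$$

For fixed $n$, the integer $a$ divides $n$, and each $a$ arises from fewer than $2a$ values of $n'$. Hence

$$\sum_{n'}a^{-d}\ll\sum_{a\mid n}a^{1-d}\ll N^\theta.$$

By symmetry, the same bound holds for the sum over $n$ with $n'$ fixed. The Cauchy–Schwarz inequality now gives

$$\sum_{n,n'}a^{-d}(M_nM_{n'})^{1/2}\ll N^\theta G_N,\qquad \sum_{n,n'}a^{-d/2}M_n^{1/2}M_{n'}\ll N^{\theta/2}G_N^{3/2}.$$

Along the chosen values of $N$, the variance of $\sum_{N\le n<2N}Z_n(A_n)$ is therefore

$$O(N^{3\theta}G_N^{3/2}+N^{-c}G_N^2)=o(G_N^2).$$

So this sum is positive with probability tending to 1, and $P(\mathcal H)=1$. $\square$

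For Theorem 3.1 we need to know that a picture cannot resonate with too many resolutions at once. For an integer $N\ge2$, define a seminorm $D_N$ by

$$D_N(f)^2=\sum_{N\le n<2N}\operatorname{var}S_n(f).$$

**LEMMA 4.4.** *If $f\in L^2$ vanishes outside $\mathcal B$, then*

$$D_N(f)^2\ll N^{5/4-d+\varepsilon}\|f\|_2^2. \tag{4.18}$$

*If $|f|\le1_A$ with $A\subseteq\mathcal B$, and $s>2/(d+8)$, then*

$$N^{2d}D_N(f)^2\ll x+x^{1+s},\qquad x=N^{d+1}|A|. \tag{4.19}$$

**PROOF.** By (4.7), $D_N(f)^2=\int|\hat f|^2d\lambda$, where

$$\lambda=\sum_{N\le n<2N}\ \sum_{k\ne0}\sigma_{n|k|}.$$

Let $\nu(t)$ be the number of pairs $(n,k)$ in this sum with $\big|n|k|-t\big|\le1$. It vanishes unless $K=t/N\ge1/2$, and every such pair has $K/4\le|k|\le2K$. For $|\xi|=t$ we have $\lambda\{B(\xi,1)\}\ll t^{1-d}\nu(t)$. In view of (4.6), the bound (4.18) will follow from

$$\nu(t)\ll K^{d-1}N^{1/4+\varepsilon}. \tag{4.20}$$

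If $K\ge N$, apply (4.2) with $R=N$ to each $n$ separately. This gives $\nu(t)\ll K^{d-1}N^\varepsilon$.

Let $K<N$. Each value $m=|k|^2$ accounts for $O(K^{d-2}N^\varepsilon)$ vectors $k$ and at most three integers $n$. It can occur only if $tm^{-1/2}$ is within $4/K$ of an integer. Let $\nu^*$ be the number of $m\in[K^2/16,4K^2]$ with this property. It suffices to show that $\nu^*\ll KN^{1/4}$.

This is trivial if $K\le N^{1/4}$ or if $N$ is bounded. Otherwise put $H=\lceil KN^{-1/4}\rceil$, so that $4/K\le1/(2H)$. The Fejér kernel $\sum_{|h|<H}(1-|h|/H)e(hy)$ is nonnegative, and is at least a constant multiple of $H$ when $y$ is within $1/(2H)$ of an integer. Hence

$$\nu^*\ll\frac{K^2}H+\frac1H\sum_{1\le h<H}\Big|\sum_{K^2/16\le m\le4K^2}e(htm^{-1/2})\Big|.$$

The phase has second derivative of exact order $\Lambda=hNK^{-4}$. Van der Corput's second derivative test [Graham and Kolesnik (1991), Theorem 2.2] bounds the inner sum by $O(K^2\Lambda^{1/2}+\Lambda^{-1/2})$. Therefore

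$$\nu^*\ll\frac{K^2}H+(HN)^{1/2}+K^2(HN)^{-1/2}\ll KN^{1/4}+K^{1/2}N^{3/8}+K^{3/2}N^{-3/8}.$$

This is $O(KN^{1/4})$, because $N^{1/4}<K<N$. We have proved (4.20), and hence (4.18).

For (4.19), put $M=N^d|A|=x/N$ and consider three ranges.

If $M\ge1$, then (4.18) and (4.10) bound $N^{2d}D_N(f)^2$ by constant multiples of $xN^{1/4+\varepsilon}$ and $xN^\varepsilon M^{2/d}$, respectively. Their geometric mean, with weights $8/(d+8)$ and $d/(d+8)$, is $N^\varepsilon x^{1+2/(d+8)}$. This is $O(x^{1+s})$, since $x\ge N$.

If $N^{-3/4}\le M<1$, then (4.10) gives the bound $O(xN^\varepsilon)$. This is $O(x^{1+s})$, since $x\ge N^{1/4}$.

If $M<N^{-3/4}$, then for $N\le n<2N$, (4.11) gives

$$\operatorname{var}Z_n(f)\le EZ_n(A)^2\ll M\big[1+N^\varepsilon\{M+(N^2M^3)^{1/17}\}\big]\ll M.$$

Summing over $n$ gives the bound $O(x)$. $\square$

**PROOF OF THEOREM 3.1.** If $f\in L^2$ and $\beta<d/2-5/8$, then (4.18) gives

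$$\sum_n n^{2\beta}\operatorname{var}S_n(f)<\infty,$$

which proves (c). We turn to (a) and (b). From now on $N$ runs over $2,4,8,\dots$, and $n\in[N,2N)$.

**STEP 1** (Level sets). The upper limit on $p$ allows us to choose $s\in(2/(d+8),1)$ with

$$\gamma=2-p(1+s)>0.$$

Let $E_0=\{x\in\mathcal B:|f(x)|\le1\}$, and let $E_j=\{2^{j-1}<|f|\le2^j\}$ for $j\ge1$. Put

$$f_j=f1_{E_j},\qquad w_j=2^{jp}|E_j|,\qquad T_N=N^{(d+1)/p}=N^{d-\alpha}.$$

Apply (4.19) to $2^{-j}f_j$, for which $x=(T_N/2^j)^pw_j$. This gives

$$N^{2\alpha}D_N(f_j)^2\ll(2^j/T_N)^\gamma\,(w_j+w_j^2)\qquad\text{for }2^j\le T_N. \tag{4.21}$$

No integrability of $f$ was used here.

**STEP 2** (Sufficiency). Let $f\in L^p$, so that $\sum w_j<\infty$. Put $f^{(N)}=\sum_{2^j\le T_N}f_j$. This differs from $f$ only where $|f|>T_N/2$, and

$$\sum_NN^{d+1}\,\big|\{|f|>T_N/2\}\big|\ll\int|f|^p<\infty.$$

By the Borel–Cantelli lemma, with probability 1 we have $S_n(f)=S_n(f^{(N)})$ for all large $n$. Also,

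$$\int|f-f^{(N)}|\ll T_N^{1-p}=N^{-\alpha-1}.$$

The $w_j$ are bounded. So (4.21), the triangle inequality for $D_N$, and the Cauchy–Schwarz inequality give

$$\sum_NN^{2\alpha}D_N(f^{(N)})^2\ll\sum_N\ \sum_{2^j\le T_N}(2^j/T_N)^{\gamma/2}w_j\ll\sum_jw_j<\infty.$$

Hence $n^\alpha\{S_n(f^{(N)})-\int f^{(N)}\}\to0$ with probability 1. This proves (a).

**STEP 3** (Necessity). Let $f\ge0$ and $f\notin L^p$. For each integer $C\ge1$, the sets $\{f>Cn^{d-\alpha}\}$ decrease with $n$. By (3.1) and Theorem 2.1(a), with probability 1,

$$\max_{x\in\Gamma_n}f(x)>Cn^{d-\alpha}\quad\text{infinitely often, for every }C. \tag{4.22}$$

If $f\notin L^{1+1/d}$, the same argument with $p=1+1/d$ gives $\limsup S_n(f)=\infty$. Since $\alpha\ge0$, this implies (b).

Suppose then that $f\in L^{1+1/d}$. We must show that the large values in (4.22) are not offset by a deficit in the rest of the sum. Put $\omega=\gamma/(8d)$. Decrease $p$ in steps of $\omega$ for as long as $f$ remains outside $L^p$. This keeps $p>1+1/d$ and preserves (4.21) with the original $\gamma$. It does not increase $\alpha$, so it only strengthens the assertion to be proved. We may therefore assume that

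$$f\notin L^p,\qquad f\in L^{p-\omega}.$$

Now truncate at a lower level, putting

$$f^{[N]}=\sum_{2^j\le T_NN^{-1/2}}f_j .$$

For these $j$ we have $w_j\ll2^{j\omega}\le N^{d\omega}=N^{\gamma/8}$. By (4.21),

$$N^\alpha D_N(f^{[N]})\ll N^{\gamma/8}\sum_{2^j\le T_NN^{-1/2}}(2^j/T_N)^{\gamma/2}\ll N^{-\gamma/8}.$$

The squares of these bounds are summable over $N$. Moreover,

$$\int(f-f^{[N]})\ll(T_NN^{-1/2})^{1-p+\omega}\le N^{-\alpha-1+(p-1)/2+\gamma/8}=o(N^{-\alpha}).$$

It follows that $S_n(f^{[N]})=\int f+o(n^{-\alpha})$ with probability 1.

We have $f\ge f^{[N]}$ everywhere, and $f^{[N]}$ vanishes at a vertex where $f>Cn^{d-\alpha}$. By (4.22), for every $C$ and infinitely many $n$,

$$S_n(f)\ge S_n(f^{[N]})+Cn^{-\alpha}=\int f+\{C+o(1)\}n^{-\alpha}.$$

This proves (b). $\square$

**PROOF OF THEOREM 3.2.** Write $f_n^*=P_nf+\Delta_n$, where $P_nf$ is the estimator computed without noise. The cubes meeting $\mathcal B$ contain $O(n^d)$ vertices in all, so

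$$E\|\Delta_n\|_2^2\ll h^d(nh)^{-2d}n^d=(nh)^{-d}.$$

This is summable, and the supports of the $\Delta_n$ lie in a fixed bounded set. Hence $\|\Delta_n\|_1\to0$ with probability 1.

The map $P_n$ is linear. For $F$ vanishing outside $\mathcal B$ it satisfies $\|P_nF\|_1\le S_n(|F|)$, with equality when $F\ge0$. If $f\notin L^{1+1/d}$, then Theorem 3.1(b) gives $\limsup\|P_nf\|_1=\infty$. This proves the second assertion.

Let $f\in L^{1+1/d}$, and let $F$ be continuous with support in $\mathcal B$. Since $nh\to\infty$, each cube contains $\{1+o(1)\}(nh)^d$ vertices, uniformly over the cubes. Since also $h\to0$, we have $\|P_nF-F\|_1\to0$. By Theorem 3.1(a) applied to $|f-F|$, with probability 1,

$$\limsup_n\|P_nf-f\|_1\le\lim_nS_n(|f-F|)+\|f-F\|_1=2\|f-F\|_1.$$

Letting $F$ run through a sequence that converges to $f$ in $L^1$ completes the proof. $\square$
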